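# Jacobi type conditions for singular extremals with nonunique Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the Lagrange multipliers are not unique, a singular extremal can be optimal although every multiplier has conjugate points. We find sharp substitutes for the Jacobi condition. Let $r$ be the number of controls and $d+1$ the dimension of the cone of multipliers. If the linearized system and all second variations have constant coefficients, a weak minimizer on an interval of length $T$ has a multiplier with no conjugate points on intervals of length $T/k$, where $k=\min\{r,\lfloor(\sqrt{8d+9}-1)/2\rfloor\}$. No normality is assumed, and $k$ is best possible. For a scalar control and constant coefficients, the classical condition therefore holds with any number of constraints. For variable coefficients, if they are analytic or the equality constraints are nondegenerate, $\lfloor d/2\rfloor$ cuts divide a weak minimizer into arcs each of which is free of conjugate points for some multiplier. This number is best possible in the nondegenerate case. For a convex compact family of multipliers satisfying the Goh and strengthened Legendre conditions, we also reduce the quadratic sufficient condition to a finite-dimensional inequality and the absence of joint conjugate points.

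**Keywords:** singular extremal, nonunique multipliers, conjugate point, Goh transformation, spectral factorization

## 1. Quadratic order conditions with many multipliers

### 1.1. The problem and the question

On a fixed interval $[t_0,t_1]$ of length $T$ we study

Problem A:
$$
\begin{cases}
\dot x=f_0(t,x)+F(t,x)u,\qquad u\in U(t),\\
\eta_j(p)=0,\quad j=1,\dots,\mu,\qquad \varphi_i(p)\le 0,\quad i=1,\dots,\nu,\\
\varphi_0(p)\to\min .
\end{cases}
$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^r$, $p=(x(t_0),x(t_1))$, the controls are essentially bounded, and the data are of class $C^3$. Fix an admissible process $w^0=(x^0,u^0)$. We assume that $U(t)$ contains a ball of fixed radius around $u^0(t)$ and that all inequality constraints are active. A weak minimum is a local minimum for the norm $\|x\|_C+\|u\|_\infty$.

Put $H=\psi(f_0+Fu)$ and $l=\sum_{i\ge0}\alpha_i\varphi_i+\sum\beta_j\eta_j$. A *multiplier* is a nonzero triple $\lambda=(\alpha,\beta,\psi)$ with $\alpha\ge0$ such that, along $w^0$,
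$$
\dot\psi=-H_x,\qquad \psi(t_0)=l_{x_0},\qquad \psi(t_1)=-l_{x_1},\qquad H_u=0 .
$$
We assume that multipliers exist. Together with zero they form a finite-dimensional convex cone, whose dimension we denote by $d+1$. The equality constraints are *nondegenerate* if $\alpha\ne0$ for every multiplier.

For $d=0$, Dmitruk (2008) combined the transformation of Goh (1966) with the theory of Hestenes (1951) and expressed the optimality conditions through conjugate points. A single quadratic form on a finite-faced cone is treated in Dmitruk (1982, 1984).

For $d>0$, the known conditions involve the maximum of a family of second variations (Dmitruk, 1999; Aronna, Bonnans, Dmitruk, Lotito, 2012). With one parameter, a single multiplier still suffices on a subspace (McShane, 1941; Yuan, 1990). With two it does not, so the Jacobi condition ceases to be necessary. The standard substitute is the index theorem (Milyutin, 1981; Agrachev, Sarychev, 1996; Arutyunov, 2000): in a problem with equality constraints, some multiplier has at most $d$ conjugate points.

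The index theorem is valid for arbitrary quadratic forms. Second variations have more structure: variations with disjoint supports do not interact, and in the case of constant coefficients they can be shifted in time. We use this structure to obtain the following results.

a) For constant coefficients, the index theorem gives a multiplier without conjugate points on the length $T/(d+1)$. Theorem 2 replaces $d+1$ by the best possible factor, which never exceeds $r$. For $r=1$ this leads to a test by single multipliers (Corollary 1).

b) For variable coefficients, assuming analyticity or nondegeneracy, Theorem 3 strengthens the index theorem for a divided interval. It reduces the number of cuts needed to remove all conjugate points from $d$ to $\lfloor d/2\rfloor$.

c) Theorem 4 tests the maximum of a family of forms exactly, under the Goh and strengthened Legendre conditions. It is an adaptation of the Hestenes scheme.

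### 1.2. Known conditions of optimality

From now on $x,u,p$ denote variations. The second variation for a multiplier $\lambda$ is
$$
\Omega_\lambda(w)=(l''p,p)+\int_{t_0}^{t_1}\big[(Q_\lambda x,x)+2(C_\lambda x,u)\big]dt,\qquad w=(x,u), \tag{1}
$$
where $Q_\lambda=-H_{xx}$ and $C_\lambda=-H_{ux}$. It is linear in $\lambda$. The critical cone $K$ is defined by the linearized system
$$
\dot x=A(t)x+F(t)u \tag{2}
$$
and the relations $\eta_j'p=0$ for all $j$ and $\varphi_i'p\le0$ for $i=0,\dots,\nu$.

The Goh variables are $y(t)=\int_{t_0}^tu\,ds$, $\xi=x-Fy$ and $h=y(t_1)$. They satisfy $\dot\xi=A\xi+By$ with $B=AF-\dot F$. If $C_\lambda F$ is symmetric, integration by parts gives
$$
\Omega_\lambda=g_\lambda(\xi(t_0),\xi(t_1),h)+\int_{t_0}^{t_1}\big[(Q_\lambda\xi,\xi)+2(P_\lambda\xi,y)+(R_\lambda y,y)\big]dt, \tag{3}
$$
with a quadratic form $g_\lambda$ and bounded matrices $P_\lambda,R_\lambda$. The *Goh conditions* require that $C_\lambda F$ be symmetric and $R_\lambda\ge0$. The *strengthened Legendre condition* is $R_\lambda(t)\ge aI$ with $a>0$. Put
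$$
\gamma(w)=|\xi(t_0)|^2+|h|^2+\int_{t_0}^{t_1}|y|^2dt .
$$

The *index* of a form is the supremum of the dimensions of subspaces on which it is negative definite. Let $V\subset K$ be the space of solutions of (2) with $x(t_0)=x(t_1)=0$. We use the following known result.

**THEOREM 1** *a) If $w^0$ is a weak minimizer, there is a nonempty compact set $\Lambda_*$ of multipliers such that $\max_{\Lambda_*}\Omega_\lambda\ge0$ on $K$, and each $\lambda\in\Lambda_*$ satisfies the Goh conditions and has $\Omega_\lambda$ of finite index on $V$.*

*b) Let $M$ be a compact set of multipliers satisfying the Goh conditions. If, for some $a>0$, we have $R_\lambda\ge aI$ on $M$ and $\max_M\Omega_\lambda\ge a\gamma$ on $K$, then $w^0$ is a strict weak minimizer.*

For a), see Milyutin (1981), Arutyunov (2000) and Dmitruk (1999). For b), see Dmitruk (1977, 1999).

We also use the *lemma on denseness* (Dmitruk, 2008, Lemma 1): a dense linear subspace of a normed space meets every finite-faced cone in a dense subset of that cone.

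### 1.3. Conjugate points of one multiplier

For a closed interval $I\subset[t_0,t_1]$, let $V(I)$ consist of the elements of $V$ that vanish outside $I$. Denote by $\kappa(\lambda,I)$ the index of $\Omega_\lambda$ on $V(I)$.

Under the Goh and strengthened Legendre conditions and the usual controllability assumptions, $\kappa(\lambda,I)$ counts, with multiplicities, the interior points of $I$ conjugate to one of its ends (Hestenes, 1951). We call it the *number of conjugate points* in all cases. Thus, "no conjugate points" means that $\Omega_\lambda\ge0$ on $V(I)$.

If $w_j\in V(I_j)$ and the intervals $I_j$ do not overlap, then
$$
\Omega_\lambda\Big(\sum w_j\Big)=\sum\Omega_\lambda(w_j)\qquad\text{for all }\lambda. \tag{4}
$$
By the lemma on denseness, the variations supported strictly inside $I$ are dense in $V(I)$ for the norm $\|u\|_2$. All the forms are continuous in this norm.

### 1.4. Passing to a convex set of multipliers

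We say that the *coefficients are analytic* if $A,F$ and all $Q_\lambda,C_\lambda$ are analytic on $[t_0,t_1]$.

**LEMMA 1** *Let $w^0$ be a weak minimizer. Suppose that the equality constraints are nondegenerate or the coefficients are analytic. Then there is a nonempty convex compact set $\Lambda$ of multipliers, with $\dim\Lambda\le d$, such that $\max_\Lambda\Omega_\lambda\ge0$ on $V$.*

*Proof.* If $0\notin\operatorname{co}\Lambda_*$, some linear functional is positive on $\Lambda_*$. Rescale the elements of $\Lambda_*$ so that it equals one on them, and take the convex hull. This covers the nondegenerate case, where $\sum\alpha_i>0$ on $\Lambda_*$.

Now let the coefficients be analytic and $0\in\operatorname{co}\Lambda_*$. Then, for some $\lambda\in\Lambda_*$, the element $-\lambda$ is a positive combination of elements of $\Lambda_*$. Hence both $\Omega_\lambda$ and $-\Omega_\lambda$ have finite index on $V$. We show that $\Omega_\lambda=0$ on $V$, so that $\Lambda=\{\lambda\}$ will do.

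Let $X$ be a fundamental matrix of $\dot x=Ax$, and put
$$
Y=X^{-1}F,\qquad Z(t)=2C_\lambda X+2Y^*\int_t^{t_1}X^*Q_\lambda X\,ds .
$$
For $x(t_0)=0$, the integral in (1) equals
$$
\iint_{s<t}\big(Z(t)Y(s)u(s),u(t)\big)\,ds\,dt .
$$
Twice the self-adjoint operator of this form on $L_2$ is
$$
u\mapsto\mathcal Tu+Y^*\int_{t_0}^{t_1}Z^*u\,ds,
$$
where $\mathcal T$ is the Volterra operator with the analytic kernel $Z(t)Y(s)-Y^*(t)Z^*(s)$. The space $V$ is given by the $n$ equations $\int Yu\,ds=0$. Therefore both indices are finite on $L_2$, and $\mathcal T$ has finite rank. Also, $\Omega_\lambda=\frac12(\mathcal Tu,u)$ on $V$.

Suppose the kernel is not zero. By analyticity, every interval $J$ supports some $u$ with $\mathcal Tu\not\equiv0$ on $J$. This function $\mathcal Tu$ vanishes to the left of $J$. Disjoint intervals thus give arbitrarily many independent elements of the range, a contradiction. Hence $\mathcal T=0$. ∎

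## 2. Jacobi type conditions for a family of quadratic functionals

### 2.1. Stationary extremals

We call the extremal *stationary* if $A$, $F$ and the matrices $Q_\lambda,C_\lambda$ of all multipliers are constant.

The basic example is a steady state of an autonomous system with a controllable linearization. Any number of autonomous integral functionals, affine in $u$, may enter the cost and the constraints. Indeed, the adjoint variables of the integrals are constant. The derivative $\pi$ of the remaining adjoint vector satisfies $\dot\pi=-\pi A$ and $\pi F=0$, so it vanishes by controllability.

For a stationary extremal set $t_0=0$. The space $V[0,\ell]$ and the forms on it make sense for every $\ell>0$. The *conjugate length* of a multiplier is
$$
\tau(\lambda)=\sup\{\ell\ge0:\ \Omega_\lambda\ge0\text{ on }V[0,\ell]\}.
$$
Let $k$ be the largest integer such that
$$
k\le r,\qquad k(k+1)/2\le d+1. \tag{5}
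$$

**THEOREM 2** *If a stationary extremal is a weak minimizer in problem A, then $\tau(\lambda)\ge T/k$ for some multiplier $\lambda$. In particular, for a scalar control some multiplier has no conjugate points on the whole interval.*

We first parametrize the variations. Solutions of (2) that start from zero stay in the controllable subspace. There, a linear change of variables and a feedback turn (2) into $r$ chains of integrators $z_i^{(n_i)}=v_i$ with $n_i\ge0$ (Brunovský, 1970).

Thus $x$ and $u$ are combinations, with constant coefficients, of the derivatives of a function $z$ with values in $\mathbb R^r$. The functions $z\in C_0^\infty(0,\ell)$ give a dense subspace of $V[0,\ell]$. By the Parseval identity,
$$
\Omega_\lambda(z)=\int_{\mathbb R}\hat z(\omega)^*S_\lambda(\omega)\hat z(\omega)\,d\omega, \tag{6}
$$
where $S_\lambda$ is a Hermitian matrix polynomial. Hence a sum $\sum\Omega_\lambda(z_i)$ depends only on the matrix function $\sum\hat z_i\hat z_i^*$.

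**LEMMA 2** *Let $\Lambda$ be a convex compact set of multipliers of a stationary extremal. Suppose that each $\Omega_\lambda$, $\lambda\in\Lambda$, takes a negative value on $V[0,\ell]$. Then there is one variation $w\in V[0,k\ell]$ such that $\Omega_\lambda(w)<0$ for all $\lambda\in\Lambda$.*

*Proof.* a) By compactness, there are $z_1,\dots,z_N\in C_0^\infty(0,\ell)$ with $\max_\lambda\min_i\Omega_\lambda(z_i)<0$. The minimax theorem gives a convex combination of the functions $\lambda\mapsto\Omega_\lambda(z_i)$ that is negative on $\Lambda$. Absorbing the weights into the $z_i$, we get
$$
\sum_{i=1}^N\Omega_\lambda(z_i)<0\qquad\text{for all }\lambda\in\Lambda. \tag{7}
$$
We shall reduce $N$ to at most $k$, keeping the supports inside $(0,\ell)$.

b) Inequality (7) is stable under small perturbations in $C^\infty[0,\ell]$. Replace each $z_i$ by its convolution with one narrow mollifier $\chi$. Then replace the convolutions by Riemann sums with one small step $\delta$. This gives
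$$
z_i(t)=\sum_{m=m_0}^{m_1}c_{im}\,\chi(t-m\delta),\qquad c_{im}\in\mathbb R^r,
$$
where all the translates of $\chi$ are supported in $(0,\ell)$. Put
$$
c_i(\theta)=\sum_mc_{im}e^{-\mathrm im\theta},\qquad \Pi(\theta)=\sum_ic_i(\theta)c_i(\theta)^* .
$$
Then $\sum\hat z_i\hat z_i^*=|\hat\chi(\omega)|^2\,\Pi(\delta\omega)$. By adding to our list the $r$ functions $\varepsilon e_j\chi(t-m_0\delta)$ with a small $\varepsilon>0$, we may assume that $\Pi(\theta)$ is positive definite for all $\theta$.

The matrix $\Pi$ is a trigonometric polynomial of degree at most $m_1-m_0$ with real coefficients. The matrix Fejér–Riesz theorem (see Rosenblum, 1968) gives
$$
\Pi=\Gamma\Gamma^*,\qquad \Gamma(\theta)=\sum_{m=m_0}^{m_1}\Gamma_me^{-\mathrm im\theta},
$$
with $r\times r$ matrices $\Gamma_m$. These can be taken real. Indeed, the outer factor with a positive definite first coefficient is unique, and conjugating its coefficients gives another such factor.

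The $r$ columns of $\sum_m\Gamma_m\chi(t-m\delta)$ have the same matrix $\sum\hat z_i\hat z_i^*$ as the old list. So (7) holds with $N=r$.

c) Suppose that $N(N+1)/2>d+1$. The multipliers span a space of dimension $d+1$. Hence there is a symmetric $N\times N$ matrix $X\ne0$ such that
$$
\sum_{i,j}X_{ij}\,\Omega_\lambda(z_i,z_j)=0\qquad\text{for all }\lambda,
$$
where $\Omega_\lambda(\cdot,\cdot)$ is the polar form. Multiply $X$ by a real number so that its least eigenvalue becomes $-1$. Then $I+X=DD^*$ with an $N\times(N-1)$ matrix $D$. The $N-1$ functions $\sum_iD_{ij}z_i$ give the same sum (7). Repeating this step, we reach $N\le k$.

d) Put $z(t)=\sum_{i=1}^Nz_i(t-(i-1)\ell)$. This function is supported in $(0,k\ell)$. By stationarity and (4), $\Omega_\lambda(z)$ equals the sum (7). ∎

*Proof of Theorem 2.* Constant coefficients are analytic, so Lemma 1 provides a set $\Lambda$. If $\tau(\lambda)<T/k$ for all $\lambda\in\Lambda$, Lemma 2 with $\ell=T/k$ contradicts the inequality $\max_\Lambda\Omega_\lambda\ge0$ on $V$. ∎

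**REMARK 1** The separate tools in Lemma 2 are known. Time shifts give convexity on an infinite interval (Yakubovich, 1992; Megretski, Treil, 1993). Spectral factorization gives convexity in filter design (Wu, Boyd, Vandenberghe, 1999). Step c) is the rank reduction of Barvinok (1995) and Pataki (1998). Example 1 below shows that together they give the exact amount of time needed on a finite interval.

### 2.2. The case of a scalar control

For $r=1$, the symmetry of $C_\lambda F$ is automatic. Assume that $K=V$. In the steady-state example, this holds if both endpoints are fixed, the cost and the other constraints are individual integrals, and each $\alpha_i$, $i=0,\dots,\nu$, is positive for at least one multiplier.

**COROLLARY 1** *Let the extremal be stationary, with $r=1$ and $K=V$. Suppose that $R_\lambda>0$ for some multiplier, and that no multiplier has $\Omega_\lambda\equiv0$ on $V$. Put*
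$$
\tau^*=\sup\{\tau(\lambda):\ R_\lambda>0\}.
$$
*Then $w^0$ is a strict weak minimizer if $T<\tau^*$, and is not a weak minimizer if $T>\tau^*$.*

*Proof.* Since some $R_\lambda\ne0$, we have $F\ne0$. So the chain of integrators has length $m+1\ge1$, and we normalize it so that $u-z^{(m+1)}$ contains only lower derivatives of $z$. Integration by parts in (1) gives
$$
\Omega_\lambda(z)=\sum_{j=0}^ms_j(\lambda)\int (z^{(j)})^2dt .
$$
These forms extend to the completion $E_\ell$ of $C_0^\infty(0,\ell)$ in the norm $\|z^{(m)}\|_2$. The terms with $j<m$ are continuous along weakly convergent sequences. The maps $z\mapsto y-z^{(m)}$ and $z\mapsto\xi$ are compact, so comparison with (3) gives $s_m=R_\lambda$. Moreover, $\gamma\le\mathrm{const}\,\|z^{(m)}\|_2^2$.

We claim that $\Omega_\lambda>0$ on $E_\ell\setminus\{0\}$ whenever $\ell<\tau(\lambda)$. Indeed, let $\Omega_\lambda(z)=0$. Extended by zero, $z$ minimizes the form on a slightly larger interval $(-\varepsilon,\ell+\varepsilon)$. Hence it solves the Euler equation on the whole line in the sense of distributions, that is, $S_\lambda\hat z=0$. The polynomial $S_\lambda=\sum s_j\omega^{2j}$ is not zero, so $z=0$.

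Let $T<\tau^*$, and choose $\lambda$ with $R_\lambda>0$ and $\tau(\lambda)>T$. Then $\Omega_\lambda$ is a positive Legendre form on $E_T$, and so it is positive definite (Hestenes, 1951). Theorem 1 b) applies.

For the second assertion, by Theorem 2 it suffices to show that $\tau(\lambda)\le\tau^*$ for every multiplier. If $R_\lambda<0$, then $\tau(\lambda)=0$. Let $R_\lambda=0$ and $0<\ell<\tau(\lambda)$, and fix $\lambda_0$ with $R_{\lambda_0}>0$. We show that $\Omega_{\lambda_0}+N\Omega_\lambda\ge0$ on $E_\ell$ for some $N$.

Otherwise, there are unit vectors $z_N$ on which these forms are negative. Then $\Omega_{\lambda_0}(z_N)<0$ and $\Omega_\lambda(z_N)\to0$. By the claim, $z_N\to0$ weakly. It follows that $\Omega_{\lambda_0}(z_N)\to R_{\lambda_0}>0$, a contradiction. Thus $\ell\le\tau(\lambda_0+N\lambda)\le\tau^*$. ∎

Each length entering $\tau^*$ is found from a regular Euler–Jacobi equation with constant coefficients. The case $T=\tau^*$ is left undecided, as in the classical theory.

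### 2.3. Variable coefficients

Without stationarity, no bound in terms of $r$ alone is possible (Example 2). The following bound in terms of $d$ holds.

**THEOREM 3** *Let $w^0$ be a weak minimizer in problem A. Suppose that the equality constraints are nondegenerate or the coefficients are analytic. Then, for any nonoverlapping intervals $I_1,\dots,I_N$, there is a multiplier $\lambda$ such that*
$$
\sum_{j:\ \kappa(\lambda,I_j)>0}\big(\kappa(\lambda,I_j)+1\big)\le d. \tag{8}
$$
*In particular, this multiplier has conjugate points on at most $\lfloor d/2\rfloor$ of the intervals.*

For one interval and $d\ge1$, the bound is $\kappa\le d-1$. Given Lemma 1, that case can also be read from the spectral sequence of Agrachev and Lerario (2012). The point of (8) is that every interval with conjugate points costs an additional unit.

Consider a form $G$ on a direct sum $E=\bigoplus E_j$ whose summands are $G$-orthogonal. Let $i_j$ be its index on $E_j$, and put
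$$
\sigma(G)=\sum_{j:\ i_j>0}(i_j+1).
$$
In view of (4) and Lemma 1, the theorem follows from the next assertion with $E_j=V(I_j)$.

**LEMMA 3** *Let forms $\Omega_\lambda$ on $E=\bigoplus_{j=1}^NE_j$ depend affinely on a point of a convex compact set $\Lambda$ of dimension $d$. Let the summands be orthogonal for all these forms. If $\max_\Lambda\Omega_\lambda\ge0$ on $E$, then $\sigma(\Omega_\lambda)\le d$ for some $\lambda\in\Lambda$.*

*Proof.* The case $d=0$ is trivial. Let $d\ge1$, and suppose that $\sigma(\Omega_\lambda)\ge d+1$ on $\Lambda$.

a) *Smoothing.* Negative definiteness on a finite-dimensional subspace is an open condition. By compactness of $\Lambda$, we may therefore assume that the $E_j$ are finite-dimensional. Choose a Euclidean structure in which they are orthogonal. Again by compactness, there is $\varepsilon>0$ with
$$
\sigma(\Omega_\lambda+\varepsilon|\cdot|^2)\ge d+1\qquad\text{for all }\lambda\in\Lambda. \tag{9}
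$$
Regard $\Lambda$ as a convex body in $\mathbb R^d$, and write $\Omega_\lambda=q_0+(\lambda,q)$ with a quadratic map $q:E\to\mathbb R^d$. For $\delta>0$ put
$$
\phi(\zeta)=\delta\log\Big(\frac1{\operatorname{vol}\Lambda}\int_\Lambda e^{(\lambda,\zeta)/\delta}d\lambda\Big).
$$
This function is smooth and convex, $\phi(0)=0$, and $\nabla\phi\in\Lambda$. As $\delta\to0$, it tends to the support function of $\Lambda$ uniformly on bounded sets. Fix $\delta$ so that $f=q_0+\phi\circ q>-\varepsilon$ on the unit sphere of $E$.

b) *A minimizer.* Among the minimizers of $f$ on the sphere, choose $v=\sum v_j$ with the fewest nonzero components. Put
$$
J=\{j:v_j\ne0\},\qquad \lambda=\nabla\phi(q(v)),\qquad \theta=\Omega_\lambda(v),\qquad G=\Omega_\lambda-\theta|\cdot|^2 .
$$
Convexity gives $(\nabla\phi(\zeta),\zeta)\ge\phi(\zeta)$, so $\theta\ge f(v)>-\varepsilon$. By (9), $\sigma(G)\ge d+1$.

The first order condition says that $v\in\ker G$, and hence every $v_j\in\ker G$. The second order condition gives
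$$
G(h)\ge0\qquad\text{if}\quad h\perp v,\quad q(v,h)=0. \tag{10}
$$
In particular, $G\ge0$ on $E_j$ for $j\notin J$.

For $j\in J$, let $D_j\subset E_j$ be the negative spectral subspace of $G$. Put
$$
L=\bigoplus_{j\in J}(\mathbb Rv_j\oplus D_j).
$$
Then $\dim L\ge\sigma(G)\ge d+1$. We have $G\le0$ on $L$, with equality only on the span of the $v_j$.

c) *The map $h\mapsto q(v,h)$ is injective on $L\cap v^\perp$.* By (10), an element of its kernel has the form $h=\sum c_jv_j$, where
$$
\sum c_j|v_j|^2=0,\qquad \sum c_jq(v_j)=0 .
$$
As long as they are defined, the vectors $\sum\sqrt{1+sc_j}\,v_j$ have the same norm and the same values of $q$ and $G$ as $v$. So they have the same value of $q_0$, and they also minimize $f$. If $h\ne0$, some $c_j$ is negative, and increasing $s$ removes a component. This contradicts the choice of $v$.

It follows that $\dim L-1\le d$. Thus $\dim L=\sigma(G)=d+1$, and every $D_j$, $j\in J$, is nonzero. The restriction of $q$ to the $d$-dimensional unit sphere $\Sigma$ of $L$ is a local diffeomorphism at $v$.

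d) *The fibre through $v$.* Let $v'\in\Sigma$ and $q(v')=q(v)$. Then
$$
0\le f(v')-f(v)=G(v')\le0,
$$
so $v'=\sum c_jv_j$. The vector $\sum(c_j^2-1)v_j$ lies in the kernel considered in c), whence all $c_j=\pm1$. The fibre is therefore a single orbit of the group $\{\pm1\}^J$, which changes the signs of the components and preserves $q$.

e) *Parity.* Let $\Sigma'\subset\Sigma$ consist of the points whose $j$-th component vanishes for some $j\in J$. Since all $D_j\ne0$, the set $q(\Sigma')$ is empty or compact semialgebraic of dimension at most $d-2$. Its complement $\mathcal O$ in $\mathbb R^d$ is open and connected, and it contains $q(v)$ by d).

The group acts freely on $\Sigma\cap q^{-1}(\mathcal O)$. The quotient is a $d$-dimensional manifold without boundary, and $q$ maps it properly to $\mathcal O$. By c) and d), the degree of this map modulo 2 is one. But its image is bounded and $\mathcal O$ is not, so the degree is zero. This contradiction proves the lemma. ∎

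**COROLLARY 2** *Under the assumptions of Theorem 3, one can cut $[t_0,t_1]$ at no more than $\lfloor d/2\rfloor$ points so that each piece has no conjugate points for some multiplier, which may depend on the piece.*

*Proof.* Take $\Lambda$ from Lemma 1. Call an interval *bad* if $\kappa(\lambda,I)>0$ for all $\lambda\in\Lambda$. By compactness of $\Lambda$ and the denseness noted in Section 1.3, every bad interval contains a bad interval in its interior.

Put $s_0=t_0$, and let $s_{i+1}$ be the supremum of those $s\in[s_i,t_1]$ for which $[s_i,s]$ is not bad. By the preceding observation, $[s_i,s_{i+1}]$ is not bad.

Let $N=\lfloor d/2\rfloor+1$, and suppose that $s_N<t_1$. Then $[s_{N-1},t_1]$ is bad, so it contains a bad interval with left end $a>s_{N-1}$. The interval $[s_{N-2},a]$ is bad in turn. Continuing to the left, we find $N$ nonoverlapping bad intervals. Since $2N>d$, this contradicts Lemma 3. Hence $s_N=t_1$. ∎

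### 2.4. The joint conjugate point

The preceding theorems concern individual multipliers. We now test a whole family.

Let $M$ be a convex compact set of multipliers satisfying the Goh conditions and $R_\lambda\ge aI$, with $a>0$. Put $\Phi=\max_M\Omega_\lambda$. By (3), $\Phi$ extends to the Hilbert space of triples
$$
w=(\xi(t_0),y,h)\in\mathbb R^n\times L_2^r\times\mathbb R^r,
$$
whose squared norm is $\gamma$.

Let $\widetilde K$ be the cone defined in this space by the endpoint relations of $K$, with $p=(\xi(t_0),\,\xi(t_1)+F(t_1)h)$. By the lemma on denseness, $K$ is dense in $\widetilde K$. Following Dmitruk (1984, 2008), we vary the support of the new control:
$$
K_s=\{w\in\widetilde K:\ y=0\text{ on }[t_0,s]\}.
$$
The cone $K_{t_1}$ is finite-dimensional.

We call $s\in[t_0,t_1)$ a *joint conjugate point* of $M$ if there exist a nonzero $w\in K_s$, a multiplier $\lambda\in M$, an absolutely continuous function $\pi$, and numbers $\bar\beta_j$ and $\bar\alpha_i\ge0$ with $\bar\alpha_i\varphi_i'p=0$, such that
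$$
\begin{gathered}
-\dot\pi=A^*\pi-Q_\lambda\xi-P_\lambda^*y\ \text{ on }[t_0,t_1],\qquad
B^*\pi=P_\lambda\xi+R_\lambda y\ \text{ on }[s,t_1],\\
\pi(t_0)=\bar l_{\xi(t_0)},\qquad \pi(t_1)=-\bar l_{\xi(t_1)},\qquad \bar l_h=0,
\end{gathered} \tag{11}
$$
$$
\Omega_{\lambda'}(w)\le0\qquad\text{for all }\lambda'\in M. \tag{12}
$$
Here $\bar l=\frac12g_\lambda+\sum\bar\alpha_i\varphi_i'p+\sum\bar\beta_j\eta_j'p$.

After eliminating $y$, (11) is the usual linear Euler–Jacobi system with the parameter $\lambda$. Condition (12) selects those of its solutions that matter for the family. All the unknowns are then finite-dimensional.

**THEOREM 4** *Let $M$ be as above, and suppose that $\Phi>0$ on $K_{t_1}\setminus\{0\}$.*

*a) The estimate $\Phi\ge c\gamma$ holds on $K$ with some $c>0$ if and only if there is no joint conjugate point. In this case $w^0$ is a strict weak minimizer.*

*b) Suppose that there is a joint conjugate point $s>t_0$. Suppose also that either the coefficients are analytic, or the left endpoint is fixed and the system $\dot\xi=A\xi+By$ is controllable on every subinterval. Then $\Phi$ takes negative values on $K$.*

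*Proof.* Each $\Omega_\lambda$ is the sum of $\int(R_\lambda y,y)\,dt$ and a form that is continuous along weakly convergent sequences. Let unit vectors $w_n$ converge weakly to $w$, with $\limsup\Phi(w_n)\le0$. Then $\Phi(w)\le0$. Moreover, $w\ne0$, since otherwise $\|y_n\|_2\to1$ and $\liminf\Phi(w_n)\ge a$.

This has two consequences. First, $\Phi\ge c\gamma$ on $K$ for some $c>0$ if and only if $\Phi>0$ on $\widetilde K\setminus\{0\}$. Second, the set of those $s$ for which $K_s$ contains a nonzero $w$ with $\Phi(w)\le0$ is closed.

a) By (12), a joint conjugate point excludes the estimate.

Conversely, let the estimate fail. The closed set just described has a largest point $s<t_1$. Take a corresponding $w$. By the lemma on denseness, $\bigcup_{s'>s}K_{s'}$ is dense in $K_s$. So $\Phi\ge0$ on $K_s$, and $w$ minimizes $\Phi$ there.

Let $M(w)=\{\lambda\in M:\Omega_\lambda(w)=0\}$, which is nonempty, convex and compact. Differentiating the maximum gives
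$$
\max_{\lambda\in M(w)}\Omega_\lambda(w,w'-w)\ge0\qquad\text{for all }w'\in K_s .
$$
By the minimax theorem, one $\lambda\in M(w)$ satisfies this inequality for all $w'\in K_s$. The Farkas lemma then gives $\bar\alpha,\bar\beta$ with the required signs and complementarity, such that
$$
\tfrac12\Omega_\lambda+\sum\bar\alpha_i\varphi_i'p+\sum\bar\beta_j\eta_j'p
$$
is stationary at $w$ on the subspace where $y=0$ on $[t_0,s]$. Define $\pi$ by the differential equation and the condition at $t_1$ in (11). Integration by parts yields the other relations in (11). Thus $s$ is a joint conjugate point.

The assertion about minimality follows from Theorem 1 b).

b) Suppose that $\Phi\ge0$ on $K$, and hence on $\widetilde K$. The vector $w$ belonging to $s$ then minimizes $\Phi$ on $\widetilde K=K_{t_0}$. By the argument above, it satisfies (11) on the whole interval, possibly with other multipliers. Hence $(\xi,\pi)$ solves a linear homogeneous system, and $y=R_\lambda^{-1}(B^*\pi-P_\lambda\xi)$.

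In the analytic case, $y$ is analytic and vanishes on $[t_0,s]$, so $y\equiv0$. In the other case, $\xi=0$ on $[t_0,s]$, and controllability gives $\pi=0$ there. By uniqueness, again $y\equiv0$. Therefore $w\in K_{t_1}$, which contradicts the hypothesis. ∎

If every multiplier satisfying the Goh conditions is a positive multiple of an element of $M$, then part b) and Theorem 1 a) show that $w^0$ is not a weak minimizer.

### 2.5. Sharpness of the bounds

The examples are brought to the form of problem A by adding one state variable for each integral. A minimax cost is written as $\zeta\to\min$, $J_i\le\zeta$, $\dot\zeta=0$. The reference process is zero.

**EXAMPLE 1** Let $\xi,y,u\in\mathbb R^k$ satisfy $\dot\xi=y$, $\dot y=u$, with $\xi$ and $y$ vanishing at both ends of $[0,T]$. Put
$$
G_\xi=\int_0^T\xi\xi^*dt,\qquad G_y=\int_0^Tyy^*dt,\qquad G=G_y-G_\xi .
$$
We minimize $\operatorname{tr}G$ under the constraint that $G$ be a multiple of the identity.

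The extremal is stationary. Its multipliers correspond to symmetric matrices $S\ne0$ with $\operatorname{tr}S\ge0$, and
$$
\Omega_S=2\int_0^T\big[(Sy,y)-(S\xi,\xi)\big]dt .
$$
Hence $r=k$ and $d+1=k(k+1)/2$, so both inequalities in (5) are equalities.

The scalar form $\int(\dot z^2-z^2)\,dt$ takes both signs on every interval longer than $\pi$. Testing along an eigenvector of $S$ with a nonzero eigenvalue gives $\tau(S)\le\pi$ for every multiplier.

On the other hand, $G$ is the Gram matrix of this scalar form on the $k$ components of $\xi$. For $T\le k\pi$ the scalar form has index at most $k-1$, so $G$ cannot be negative definite. An admissible $G=cI$ therefore has $c\ge0$. The zero process is a global minimizer for $T=k\pi$, and *the factor $k$ in Theorem 2 cannot be decreased*.

The factor $r$ remains best possible for nondegenerate problems in which every multiplier satisfies the strengthened Legendre condition. Keep the same system, let $T<k\pi$, and put
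$$
\theta=(k\pi/T)^2,\qquad \varepsilon=(\theta-1)/k,\qquad c=\operatorname{tr}G_\xi/k .
$$
The number $\theta$ is the $k$-th Dirichlet eigenvalue on $[0,T]$. By the minimax principle, the operator norm $\|G_y\|$ is at least $\theta$ times the least eigenvalue of $G_\xi$. Hence
$$
\Psi:=\|G_y\|+\varepsilon\operatorname{tr}G_y-\theta c+\theta\|G_\xi-cI\|\ \ge\ \varepsilon\int_0^T|y|^2dt .
$$
The function $\Psi$ is the maximum of the functionals $\int[(Sy,y)-(S'\xi,\xi)]\,dt$ over a compact set of pairs with $S\ge\varepsilon I$ and $\operatorname{tr}S=\operatorname{tr}S'=\theta$. A sufficiently dense finite subset gives functionals $J_i$ with $\max J_i\ge\frac\varepsilon2\int|y|^2dt$.

In the problem $\max J_i\to\min$, zero is thus a strict minimizer, the equality constraints are nondegenerate, and every $R_\lambda$ is positive definite. Any convex combination of the $J_i$, summed over the variations $\xi=ze_1,\dots,ze_k$, gives $\theta\int(\dot z^2-z^2)\,dt$. So $\tau(\lambda)\le\pi$ for all multipliers, while $T$ may be arbitrarily close to $r\pi$.

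**EXAMPLE 2** Let $d\ge2$ and $N=\lfloor d/2\rfloor$. Write $d=d_1+\dots+d_N$ with $d_j\in\{2,3\}$. For $d_j=2$ and $d_j=3$, respectively, let $q_j:\mathbb R^{2(d_j-1)}\to\mathbb R^{d_j}$ be the Hopf map
$$
\mathbb C\ni v\mapsto v^2,\qquad\text{or}\qquad \mathbb C^2\ni(v',v'')\mapsto(|v'|^2-|v''|^2,\ 2v'\overline{v''}).
$$
These maps are standard examples in the theory of quadratic systems (see Agrachev, Lerario, 2012). They satisfy $|q_j(v)|=|v|^2$, and each form $(a,q_j)$ has at least $d_j-1$ nonpositive eigenvalues.

Put $I_j=[3j-3,3j]$ and $T=3N$. Choose smooth functions $b_j$ with values in $\mathbb R^{2(d_j-1)}$, supported inside the first and last thirds of $I_j$, so that $\int b_jb_j^*\,dt=2I$ over each of these two thirds. Choose a smooth $\chi_j\ge0$ supported in the middle third, with $\int\chi_j\,dt=1$.

Consider the system with a scalar control
$$
\dot y=u,\qquad \dot\xi_j=b_j(t)y,\quad j=1,\dots,N,
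$$
with zero values at both endpoints. Let $a_0,\dots,a_d$ be the vertices of a simplex in $\mathbb R^d$ that contains the ball of radius $2\sqrt N$ about the origin. Write $a_i=(a_{i1},\dots,a_{iN})$ with $a_{ij}\in\mathbb R^{d_j}$. We minimize $\max_iJ_i$, where
$$
J_i=\int_0^T\Big[y^2+\sum_j\chi_j(t)\big((a_{ij},q_j(\xi_j))-2|\xi_j|^2\big)\Big]dt .
$$

Let $v_j$ be the constant value of $\xi_j$ on the middle third of $I_j$. Put $v=(v_j)$ and $q(v)=(q_j(v_j))$. Let $y^\perp$ be the part of $y$ orthogonal to the components of all $b_j$, taken separately on the first and last thirds. Then $\|y\|_2^2=|v|^2+\|y^\perp\|_2^2$, and
$$
J_i=\|y^\perp\|_2^2+(a_i,q(v))-|v|^2 .
$$
Since $|q(v)|\ge|v|^2/\sqrt N$, we get $\max_iJ_i\ge\|y\|_2^2$. Zero is therefore a strict global minimizer.

The system is controllable on $[0,T]$. So the equality constraints are nondegenerate, and the normalized multipliers form a simplex of dimension $d$. Up to a positive factor, their second variations are
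$$
\|y^\perp\|_2^2+(a,q(v))-|v|^2,\qquad a\in\operatorname{co}\{a_0,\dots,a_d\}.
$$
All of them satisfy the strengthened Legendre condition. By the property of $q_j$ and the lemma on denseness, $\kappa(\lambda,I_j)\ge d_j-1$ for all $\lambda$ and $j$.

The sum in (8) is thus at least $d$ for every multiplier. Also, any partition as in Corollary 2 needs a cut inside each of the $N$ intervals $I_j$. Hence *both (8) and the number $\lfloor d/2\rfloor$ are best possible for every $d\ge2$, already for a scalar control*. The example also shows that stationarity cannot be omitted from Theorem 2.

## References

AGRACHEV, A.A., LERARIO, A. (2012) Systems of quadratic inequalities. *Proc. London Math. Soc.* **105**, 622–660.

AGRACHEV, A.A., SARYCHEV, A.V. (1996) Abnormal sub-Riemannian geodesics: Morse index and rigidity. *Ann. Inst. H. Poincaré, Anal. Non Linéaire* **13**, 635–690.

ARONNA, M.S., BONNANS, J.F., DMITRUK, A.V., LOTITO, P.A. (2012) Quadratic order conditions for bang-singular extremals. *Numer. Algebra Control Optim.* **2**, 511–546.

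ARUTYUNOV, A.V. (2000) *Optimality Conditions: Abnormal and Degenerate Problems.* Kluwer, Dordrecht.

BARVINOK, A.I. (1995) Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* **13**, 189–202.

BRUNOVSKÝ, P. (1970) A classification of linear controllable systems. *Kybernetika* **6**, 173–188.

DMITRUK, A.V. (1977) Quadratic order conditions of a weak minimum for singular regimes in optimal control problems. *Soviet Math. Doklady* **18** (2).

DMITRUK, A.V. (1982) A condition of Jacobi type for a quadratic form to be nonnegative on a finite-faced cone. *Math. USSR Izvestija* **18**, 525–535.

DMITRUK, A.V. (1984) Jacobi type conditions for the problem of Bolza with inequalities. *Math. Notes* **35**, 427–435.

DMITRUK, A.V. (1999) Quadratic order conditions of a local minimum for singular extremals in a general optimal control problem. *Proc. Symposia in Pure Math.* **64**, 163–198.

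DMITRUK, A.V. (2008) Jacobi type conditions for singular extremals. *Control and Cybernetics* **37** (2).

GOH, B.S. (1966) Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* **4**, 716–731.

HESTENES, M.R. (1951) Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. *Pacific J. Math.* **1**, 525–581.

McSHANE, E.J. (1941) On the second variation in certain anormal problems of the calculus of variations. *Amer. J. Math.* **63**, 516–530.

MEGRETSKI, A., TREIL, S. (1993) Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* **3**, 301–319.

MILYUTIN, A.A. (1981) On quadratic conditions for an extremum in smooth problems with a finite-dimensional range (in Russian). In: *Methods of the Theory of Extremal Problems in Economics.* Nauka, Moscow, 138–177.

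PATAKI, G. (1998) On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* **23**, 339–358.

ROSENBLUM, M. (1968) Vectorial Toeplitz operators and the Fejér–Riesz theorem. *J. Math. Anal. Appl.* **23**, 139–147.

WU, S.-P., BOYD, S., VANDENBERGHE, L. (1999) FIR filter design via spectral factorization and convex optimization. In: *Applied and Computational Control, Signals, and Circuits* **1**. Birkhäuser, Boston, 215–245.

YAKUBOVICH, V.A. (1992) Nonconvex optimization problem: the infinite-horizon linear-quadratic control problem with quadratic constraints. *Systems Control Lett.* **19**, 13–22.

YUAN, Y. (1990) On a subproblem of trust region algorithms for constrained optimization. *Math. Programming* **47**, 53–63.
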